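# Blind spots of the portmanteau test for the asymmetric power GARCH model when the power is misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted volatility model is usually checked through the autocovariances of its squared residuals. We ask for which powers $\delta$ this check can reveal that the power of an asymmetric power GARCH(1,1) model is wrong. We measure its local efficiency against the Wald test of the power. For $\delta=2$ the efficiency is $O(1-\beta)$, uniformly in the number of lags and up to the frontier of strict stationarity, and this order is sharp. For every other power, the efficiency with many lags stays bounded away from zero as $\beta\to1$. On the frontier we obtain the efficiency in closed form. For each $\delta>2$ it vanishes at some point for all numbers of lags at once, whereas in the symmetric model this never happens for $\delta\le2$. The formulas are evaluated for Gaussian innovations.

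## 1. Introduction

In the models of Engle (1982) and Bollerslev (1986), the conditional variance is linear in the past squared returns. Ding, Granger and Engle (1993) replaced the square by a power $\delta>0$ and let the response depend on the sign of the return. Their asymmetric power GARCH (APGARCH) model of order $(1,1)$ is

$$
\varepsilon_t=\zeta_t\eta_t,\qquad 
\zeta_t^\delta=\omega+\big(\alpha^+1_{\{\varepsilon_{t-1}>0\}}+\alpha^-1_{\{\varepsilon_{t-1}<0\}}\big)|\varepsilon_{t-1}|^\delta+\beta\zeta_{t-1}^\delta. \tag{1.1}
$$

The choice $\delta=2$ gives the GARCH and GJR models. Put $\theta=(\omega,\alpha^+,\alpha^-,\beta)'$ and

$$
x_t=|\eta_t|^\delta,\quad x_t^\pm=x_t1_{\{\pm\eta_t>0\}},\quad A_t=\alpha^+x_t^++\alpha^-x_t^-,\quad s_t=\eta_t^2-1,\quad \lambda=1-\beta .
$$

We work under the following assumptions.

**A0:** $(\eta_t)$ is iid, $\mathbb E\eta_t^2=1$, and $\mathbb E|\eta_t|^r<\infty$ for some $r>4\max(1,\delta)$.

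**A1:** $\eta_t$ has an even, positive, bounded and absolutely continuous density $f$, and $\psi_f(\eta_t)=-1-\eta_tf'(\eta_t)/f(\eta_t)$ is square integrable.

**A2:** $\theta\in(0,\infty)^4$ and $\gamma:=\mathbb E\log(\beta+A_t)<0$.

Assumption A2 is the strict stationarity condition. We call the set $\{\gamma=0\}$ the *frontier*.

The standard adequacy check is the portmanteau test on squared residuals of Li and Mak (1994). Its null theory is due to Berkes, Horváth and Kokoszka (2003) for GARCH and to Carbon and Francq (2011) for APGARCH with a given power. Royer (2023) covers power ARCH($\infty$) models. In simulations, Carbon and Francq found that the test of a model with $\delta=2$ missed data generated with a larger power. This led Boubacar Maïnassara, Kadmiri and Saussereau (2022) to a version of the test in which the power is estimated. Their version absorbs the alternative into the null hypothesis, so the original failure remains unexplained.

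We ask at which powers the portmanteau test is blind to the power. Let $e_m$ be the ratio of its noncentrality, with $m$ lags, to that of the Wald test of the power. We prove three things.

* Under high persistence, $\delta=2$ is an isolated blind spot. There $\sup_me_m=O(1-\beta)$. For $\delta\ne2$, $\sup_me_m$ approaches a positive quantity $\rho^2$, and in the symmetric model $\rho^2\to1$ as $\delta\to2$.
* Near the frontier, $e_m$ has an explicit limit. For fixed $m$ and $\beta\to1$, this limit in the symmetric model is of order $(1-\beta)^3$ if $\delta=2$, and of order $1-\beta$ otherwise.
* For every $\delta>2$ there is a frontier point, with $0<\beta<1$, at which the limit is zero for all $m$. The threshold $2$ is exact in the symmetric model.

Several ingredients are known. Lundbergh and Teräsvirta (2002) identified the Li–Mak statistic with a Lagrange multiplier statistic. Estimation effects and local power of residual-based GARCH tests are studied by Halunga and Orme (2009) and Andreou and Werker (2015). Our Theorem 3.1 is a routine result of this kind. The limiting scores on the frontier come from Jensen and Rahbek (2004) and, with an unknown power, from Francq and Zakoïan (2013). Li, Zhang, Zhu and Ling (2018) give a portmanteau test for the related model without intercept. The reduction of a high-persistence comparison to correlations between functions of one innovation is in the spirit of Nelson and Foster (1994). To our knowledge, no earlier work evaluates $e_m$ or locates its zeros.

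Our results concern order $(1,1)$ and local alternatives. In particular, they do not distinguish a power that is too large from one that is too small.

Section 2 recalls the null asymptotics. Section 3 states the results, and Section 4 evaluates them in the Gaussian case. All proofs are in Section 5.

## 2. Quasi-maximum likelihood estimation and the two tests

We write $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The orthogonal projection on a subspace $M$ is $P_M$, and $Y-P_MY$ is the *residual of $Y$ on $M$*. Let $\kappa=\mathbb E\eta_t^4$ and $\mathcal F_t=\sigma(\eta_u,u\le t)$. Time indices are dropped when no confusion can arise.

For a trial power $\tau$, define the volatility by

$$
\zeta_t^\tau(\theta,\tau)=\frac{\omega}{1-\beta}+\sum_{k\ge1}\beta^{k-1}\big(\alpha^+1_{\{\varepsilon_{t-k}>0\}}+\alpha^-1_{\{\varepsilon_{t-k}<0\}}\big)|\varepsilon_{t-k}|^\tau .
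$$

Let $U_t=\partial_\theta\log\zeta_t^2$ and $V_t=\partial_\tau\log\zeta_t^2$, both evaluated at $(\theta,\delta)$. Let $\mathcal U$ be the span of the four components of $U_t$, and let $Z_t$ be the residual of $V_t$ on $\mathcal U$. For estimation we also assume:

**A3:** $(\theta,\delta)$ is interior to a compact parameter space contained in $(0,\infty)^3\times(0,1)\times(0,\infty)$.

Under A0–A3, the following facts are due to Hamadeh and Zakoïan (2011). The second moment matrix of $(U_t',V_t)'$ is nonsingular. The supremum of $|\partial_\tau\log\zeta_t^2(\theta,\tau)|$ over $\tau$ near $\delta$ is square integrable. The joint Gaussian quasi-maximum likelihood estimator (QMLE) of the power satisfies

$$
\sqrt n(\hat\tau_n-\delta)=\|Z\|^{-2}\,n^{-1/2}\sum_{t=1}^ns_tZ_t+o_{\mathbb P}(1). \tag{2.1}
$$

The Wald statistic $T_n$ is $n(\hat\tau_n-\delta)^2$ divided by a consistent estimator of $(\kappa-1)\|Z\|^{-2}$.

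Now fit (1.1) by QMLE with the power held at $\delta$. Let $\hat{\mathbf r}_m$ have components $n^{-1}\sum_t(\hat\eta_t^2-1)(\hat\eta_{t-k}^2-1)$, $1\le k\le m$. Let $\mathbf s_t^\perp$ be the residual of $(s_{t-1},\dots,s_{t-m})'$ on $\mathcal U$. Carbon and Francq (2011) prove that

$$
\sqrt n\,\hat{\mathbf r}_m=n^{-1/2}\sum_{t=1}^ns_t\mathbf s_t^\perp+o_{\mathbb P}(1). \tag{2.2}
$$

They also prove that $D=(\kappa-1)\mathbb E[\mathbf s_t^\perp(\mathbf s_t^{\perp})']$ is nonsingular and that its empirical version $\hat D$ is consistent. The portmanteau statistic is $Q_m=n\hat{\mathbf r}_m'\hat D^{-1}\hat{\mathbf r}_m$.

## 3. Efficiency of the portmanteau test

For $0\le m\le\infty$, let $\mathcal S_m$ be the closed span of the constants and of the $s_{t-k}$, $1\le k\le m$. Define

$$
e_m=\frac{\|P_{\mathcal U+\mathcal S_m}Z_t\|^2}{\|Z_t\|^2}.
$$

Then $e_m$ increases to $e_\infty\le1$.

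Under the local alternative $\mathbb P_{n,b}$, the presample $(\varepsilon_t)_{t\le0}$ keeps its stationary null law, and $\varepsilon_t=\zeta_t(\theta,\delta+b/\sqrt n)\eta_t$ for $1\le t\le n$.

**Theorem 3.1.** *Assume A0–A3 and put $\Lambda=b^2\|Z\|^2/(\kappa-1)$. Under $\mathbb P_{n,b}$, for each fixed $m$, the two statistics have noncentral chi-squared limits:*

$$
T_n\overset{\mathcal L}{\longrightarrow}\chi_1^2(\Lambda),\qquad Q_m\overset{\mathcal L}{\longrightarrow}\chi_m^2(e_m\Lambda).
$$

The portmanteau test therefore needs $1/e_m$ times as many observations to reach the same noncentrality. It also has more degrees of freedom when $m>1$.

We first consider high persistence. Let $g_0$ and $s_\perp$ be the residuals of $(A/\lambda)\log x$ and of $s$ on $H_0=\operatorname{span}(1,x^+,x^-)$. Note that $s_\perp=0$ exactly when $\delta=2$. Put

$$
\rho=\frac{|\langle g_0,s_\perp\rangle|}{\|g_0\|\,\|s_\perp\|}\quad\text{if }\delta\ne2,\qquad \rho=0\quad\text{if }\delta=2 .
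$$

This number depends only on $f$, $\delta$ and $\alpha^+/\alpha^-$.

**Theorem 3.2.** *Assume A0–A1 and fix $a_0>0$. There is a constant $C=C(f,\delta,a_0)$ such that*

$$
\big|\sqrt{e_\infty}-\rho\big|\le C\sqrt{1-\beta}
$$

*for every $\theta$ satisfying A2 and $\alpha^++\alpha^-\ge a_0(1-\beta)$. In particular,*

$$
\sup_{m\ge1}e_m\le C^2(1-\beta)\qquad\text{when }\delta=2 .
$$

*For $\delta\ne2$ we have $\rho>0$. If $\alpha^+=\alpha^-$, then $\rho\to1$ as $\delta\to2$, $\delta\ne2$.*

The lower bound on $\alpha^++\alpha^-$ keeps the model away from constant volatility, where the power is not identified. Integrated models and stationary models with infinite variance are covered.

The mechanism is simple at first order. When $\delta=2$, the function $s$ belongs to $H_0$, so estimating $\alpha^\pm$ removes the only signal that the test looks for. This does not prove the theorem, because $D$ is nearly singular for large $m$ and $D^{-1}$ magnifies second-order terms. Most of the proof consists in bounding that magnification.

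We next fix a frontier point $(\alpha^+,\alpha^-,\beta)\in(0,\infty)^3$. Put

$$
p=\frac{A}{\beta+A},\qquad p^\pm=p\,1_{\{\pm\eta>0\}},\qquad H=\operatorname{span}(1,p^+,p^-),\qquad \nu_i=\mathbb E(1-p)^i .
$$

Let $v(y)=y\log y+(1-y)\log(1-y)$, and let $g$ be the residual of $v(p)$ on $H$. Define

$$
\Gamma=\frac{\langle g,s\rangle}{\|g\|\,\|s\|},\qquad q=\frac{\|P_Hs\|^2}{\|s\|^2},\qquad k_m=\frac{1-\nu_2}{1-\nu_1^2}\,(1-\nu_1^{2m}).
$$

Since $\nu_2>\nu_1^2$, we have $k_m\le k_\infty<1$.

**Theorem 3.3.** *Assume A0–A1. When the parameter tends to this frontier point from within the stationarity region,*

$$
e_m\longrightarrow e_m^*:=\frac{k_m\,\Gamma^2}{1-k_mq}\qquad\text{uniformly in }1\le m\le\infty .
$$

Thus the single equation $\Gamma=0$ makes the test blind at all lags.

**Theorem 3.4.** *Assume A0–A1.*

*(a) If $\delta\le2$, then $\Gamma>0$ at every frontier point with $\alpha^+=\alpha^-$.*

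*(b) If $\delta>2$, then for each value of $\alpha^+/\alpha^-$ there is a frontier point with $\Gamma=0$. As the parameter approaches this point, $\sup_me_m\to0$.*

*(c) If $\delta>2$, there is also a strictly stationary model with $e_1=0$. There the local asymptotic power of $Q_1$ equals its level for every $b$.*

The closed form shows that the order $1-\beta$ obtained at $\delta=2$ in Theorem 3.2 cannot be improved.

**Corollary 3.5.** *Assume A0–A1, and let $\beta\to1$ along the frontier with $\alpha^+=\alpha^-$. Let $\bar g$ be the residual of $x\log x$ on $\operatorname{span}(1,x)$.*

*If $\delta\ne2$, then $e_m^*\sim2m\lambda\operatorname{Corr}(\bar g,s)^2$ for fixed $m$, and this correlation is not zero.*

*If $\delta=2$, then, uniformly in $m$,*

$$
e_m^*\sim\frac{K\lambda^2(1-\nu_1^{2m})}{\nu_1^{2m}+(\kappa-1)\lambda/2},\qquad K=\frac{\langle\bar g,\eta^4\rangle^2}{(\kappa-1)\|\bar g\|^2}>0,
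$$

*where $1-\nu_1\sim\lambda$. Hence $e_m^*\sim2Km\lambda^3$ for fixed $m$, and $e_\infty^*\sim2K\lambda/(\kappa-1)$.*

## 4. Numerical illustration

Let $\eta_t$ be standard Gaussian and $\alpha^+=\alpha^-=\alpha$. The figures below are evaluations of closed formulas, not simulations.

For $\delta=1$, the moments of $|\eta|$ give $\rho^2\approx0.90$. With many lags and high persistence, the test thus retains about 90% of the Wald noncentrality.

For $\delta=2$, we have $\|\bar g\|^2=3\pi^2/2-14$ and $\langle\bar g,\eta^4\rangle=4$, so $K=16/(3\pi^2-28)\approx9.95$. This constant is large, and the equivalents of Corollary 3.5 are accurate only for $\beta$ very close to one.

A bound valid on the whole frontier follows from $g\perp H$, which gives $\Gamma^2\le1-q$ and

$$
e_m^*\le \frac{k_m(1-q)}{1-k_mq}. \tag{4.1}
$$

Put $c=\alpha/\beta$ and $j=(1-\nu_1)/c$. Direct integration and Stein's identity give

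$$
\nu_1=\sqrt{\frac{\pi}{2c}}\;e^{1/(2c)}\operatorname{erfc}\Big(\frac1{\sqrt{2c}}\Big),\qquad \nu_2=\frac{\nu_1+j}2,\qquad q=\frac{(\nu_1-j)^2}{2(\nu_2-\nu_1^2)} .
$$

| $\alpha/\beta$ | $\beta$ | $m=2$ | $m=6$ | $m=12$ | $m=\infty$ |
|---|---|---|---|---|---|
| 0.20 | 0.851 | 5.7 | 22 | 43 | 51 |
| 0.10 | 0.915 | 1.5 | 5.6 | 15 | 41 |
| 0.05 | 0.954 | 0.3 | 1.1 | 2.7 | 30 |
| 0.02 | 0.981 | 0.03 | 0.09 | 0.2 | 17 |

*Table 1: The upper bound (4.1), in % and rounded up, for $\delta=2$.*

Near the frontier point with $\beta=0.954$, the test with twelve lags needs more than 35 times as many observations as the Wald test. Acceptance of a persistent GARCH model by the portmanteau test is therefore weak evidence that $\delta=2$. The power should be estimated and tested directly.

## 5. Appendix: Proofs

### 5.1. Preliminary results

Under A2,

$$
h_t:=\zeta_t^\delta=\omega\Big(1+\sum_{k\ge1}\prod_{j=1}^k(\beta+A_{t-j})\Big)\ge\frac\omega\lambda, \tag{5.1}
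$$

and $h_t$ has a finite moment of some positive order. Put

$$
W_t=\frac{\omega}{\lambda h_t}\in(0,1],\qquad\mu=\mathbb EW_t,\qquad R_t=\frac{h_{t+1}}{h_t}=\beta+A_t+\lambda W_t,\qquad B_t=\frac\beta{\beta+A_t}.
$$

Then $W_{t+1}=W_t/R_t$, and $W_t$ is independent of $\eta_t$. For a stationary, $(\mathcal F_t)$-adapted, square integrable sequence $y$, define

$$
(\mathcal Ty)_t=\lambda\sum_{k\ge1}\beta^{k-1}\frac{h_{t-k}}{h_t}\,y_{t-k}=\lambda\sum_{k\ge1}\frac{y_{t-k}}{R_{t-k}}\prod_{j=1}^{k-1}\frac\beta{R_{t-j}} . \tag{5.2}
$$

Since $\beta/R_t\le B_t$, the $k$-th term of the last sum has norm at most $\|y/R\|\,\|B\|^{k-1}$. Hence

$$
\|\mathcal Ty\|\le\lambda\|y/R\|/(1-\|B\|). \tag{5.3}
$$

By iteration, $F=\mathcal Ty$ is the only stationary solution of

$$
R_tF_{t+1}=\beta F_t+\lambda y_t. \tag{5.4}
$$

In particular, $\mathcal TW=W$ and $\mathcal T(A/\lambda)=1-W$.

**Lemma 5.1.** *We have $\mathcal U=\operatorname{span}(W,\mathcal T1,\mathcal Tx^+,\mathcal Tx^-)$, and $\mathcal U$ contains the constants. Moreover, $Z^\circ:=\delta^2Z/2$ is the residual on $\mathcal U$ of*

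$$
V^\circ=\lambda^{-1}\mathcal T\big[A\log x-R\log R+\lambda W\log W\big].
$$

*Proof.* With the observations held fixed, the derivatives of $\log\zeta_t^\delta$ in $\omega,\alpha^\pm,\beta$ are $W/\omega$, $\mathcal Tx^\pm/\lambda$ and $\mathcal T1/\lambda$. Also $1=W+\mathcal T(A/\lambda)$. Next, $\delta\log|\varepsilon_t|=\log h_t+\log x_t$ gives

$$
\delta^2V/2=-\log h+\lambda^{-1}\mathcal T[A(\log h+\log x)].
$$

Modulo $\mathcal U$, we may replace $\log h$ by $-\log W$. Finally, (5.4) shows that $\log W=\lambda^{-1}\mathcal T[(A+\lambda W)\log W-R\log R]$. $\square$

It follows that $e_m$ does not depend on $\omega$.

**Lemma 5.2.** *Let $Y$ take its values in an open interval $I$ and have a positive density there. Let $\varphi,\psi$ be strictly convex on $I$, with $\varphi(Y),\psi(Y)\in L^2$. If $\varphi_\perp(Y)$ is the residual of $\varphi(Y)$ on $\operatorname{span}(1,Y)$, then $\langle\varphi_\perp(Y),\psi(Y)\rangle>0$.*

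*Proof.* The function $\varphi_\perp$ is strictly convex and centered, so $\{\varphi_\perp<0\}$ is a nonempty interval. Both its endpoints lie in $I$. Otherwise $\varphi_\perp$ would have the sign of an affine function and could not be orthogonal to it. Subtract from $\psi$ its chord through these two endpoints. The result has the same sign as $\varphi_\perp$, and the inner product is unchanged. $\square$

### 5.2. Proof of Theorem 3.1

We use the local asymptotic normality of conditional scale models (see Drost, Klaassen and Werker, 1997) in the following form. Let $\Delta_{nt}$ and $G_t$ be $\mathcal F_{t-1}$-measurable, with $(G_t)$ stationary, ergodic and square integrable. Suppose that $\sum_{t\le n}(\Delta_{nt}-G_t/\sqrt n)^2=o_{\mathbb P}(1)$. Then, under A1,

$$
\sum_{t=1}^n\log\frac{e^{-\Delta_{nt}}f(e^{-\Delta_{nt}}\eta_t)}{f(\eta_t)}=\frac1{\sqrt n}\sum_{t=1}^nG_t\psi_f(\eta_t)-\frac12\|G\|^2\|\psi_f\|^2+o_{\mathbb P}(1).
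$$

Take $\Delta_{nt}=\log\zeta_t(\theta,\delta+b/\sqrt n)-\log\zeta_t$ and $G_t=bV_t/2$. The hypothesis follows from the mean value theorem, the domination recalled in Section 2, and dominated convergence. The left side is the log-likelihood ratio of $\mathbb P_{n,b}$, which is therefore contiguous to the null law.

Integration by parts gives $\mathbb E[s\,\psi_f(\eta)]=2$. Apply the martingale central limit theorem and Le Cam's third lemma. The limits of (2.1) and (2.2) keep their variances and acquire the means $b$ and $b\,\mathbb E[\mathbf s^\perp V]=b\,\mathbb E[\mathbf s^\perp Z]$. The noncentrality of $Q_m$ is thus $b^2\|P_{\operatorname{span}(\mathbf s^\perp)}Z\|^2/(\kappa-1)$. This equals $e_m\Lambda$, because $\mathcal U+\mathcal S_m=\mathcal U\oplus\operatorname{span}(\mathbf s^\perp)$ and $Z\perp\mathcal U$. $\square$

### 5.3. Proof of Theorem 3.2

Here $C$ and all $O(\cdot)$ constants depend only on $(f,\delta,a_0)$. Since $e_\infty$ and $\rho$ lie in $[0,1]$, we may assume that $\lambda$ is small, and in particular that $R\ge\beta\ge1/2$. Write

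$$
a=A/\lambda=a^+x^++a^-x^-,\qquad d=a+W-1,\qquad R=1+\lambda d .
$$

We have $a^++a^-\ge a_0$. We also have $\mathbb Ea<2$, and hence $a^\pm\le C$. Indeed, otherwise $a'=2a/\mathbb Ea\le a$ would have bounded coefficients, and $\gamma\ge\mathbb E\log(1+\lambda(a'-1))\ge\lambda-C\lambda^2>0$.

The proof has five steps.

1. Concentration of $W$.
2. Linear approximation of the score of the power.
3. The other scores are nearly orthogonal to this approximation.
4. The other scores are not too close to $\mathcal S_\infty$.
5. Conclusion.

**(i) Concentration of $W$.** Put $w=W-\mu$ and $\mu'=\mu+\lambda$. We show that

$$
|\mathbb Ed|\le C\lambda,\qquad\|w\|^2\le C\lambda\mu,\qquad\|w\|_4^2\le C\lambda\mu'. \tag{5.5}
$$

Stationarity gives $\mathbb E\log R=0$. Since $|\log R-\lambda d|\le\lambda^2d^2$ and $|d|\le1+a$, the first bound follows. We also get $\mathbb E(\log R\mid W)=\lambda(w+O(\lambda))$.

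Stationarity also gives $\mathbb E[W/R]=\mathbb EW$. Since $1/R=1-\lambda d+\lambda^2d^2/R$,

$$
\|w\|^2+\mu\,\mathbb Ed=\mathbb E[Wd]=\lambda\,\mathbb E[Wd^2/R]\le C\lambda\mu .
$$

This proves the second bound.

For the third, let $\Phi'(z)=(e^z-\mu)^3$. The function $\Phi$ is Lipschitz on $(-\infty,0]$, and $\mathbb E\Phi(\log W-\log R)=\mathbb E\Phi(\log W)$. By Taylor's formula,

$$
\mathbb E[w^3\log R]=\tfrac32\,\mathbb E[(W^*-\mu)^2W^*\log^2R]
$$

for some $W^*$ between $W$ and $W/R$. Here $W^*\le2W$, $|W^*-W|\le2\lambda|d|W$ and $|\log R|\le2\lambda|d|$. The right side is therefore at most $C\lambda^2\,\mathbb E[w^2W+\lambda^2W^3]$.

With $M=\|w\|_4$, the left side is at least $\lambda(M^4-C\lambda M^3)$. Moreover, $\mathbb E[w^2W]\le M^3+\mu M^2$ and $\mathbb EW^3\le\mathbb EW^2\le C\mu'^2$. Hence

$$
M^4\le C(\lambda M^3+\lambda\mu M^2+\lambda^3\mu'^2).
$$

As $\lambda\le\mu'$, this gives $M^2\le C\lambda\mu'$.

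**(ii) Linear approximation of the score of the power.** We have

$$
1-\|B\|\ge\tfrac12\mathbb E(1-B)\ge\tfrac\lambda2\,\mathbb E\frac a{1+a}\ge\frac\lambda C .
$$

So (5.3) gives $\|\mathcal Ty\|\le C\|y\|$. Let $(\mathcal Ey)_t=\lambda\sum_{k\ge1}\beta^{k-1}y_{t-k}$. By (5.4),

$$
\mathcal Ey-\mathcal Ty=\mathcal T\tilde y,\qquad\text{where }\tilde y_t=d_t(\mathcal Ey)_{t+1}. \tag{5.6}
$$

If $y$ is a martingale difference, Burkholder's inequality gives $\|\mathcal Ey\|_4\le C\sqrt\lambda\|y\|_4$. Then (5.6) and Hölder's inequality give

$$
\|\mathcal Ty\|\le C\sqrt\lambda\,\|y\|_4. \tag{5.7}
$$

Now let $y_t=\varphi_t$ be a centered function of $\eta_t$. Then

$$
\tilde y_t=\beta(a_t-\mathbb Ea)(\mathcal E\varphi)_t+\beta(w_t+\mathbb Ed)(\mathcal E\varphi)_t+\lambda d_t\varphi_t .
$$

By (5.5), the last two terms have $L^2$ norm at most $C\lambda\|\varphi\|_4$. The first is a martingale difference with $L^4$ norm at most $C\sqrt\lambda\|\varphi\|_4$, and (5.7) applies to it. Therefore

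$$
\|\mathcal T\varphi-\mathcal E\varphi\|\le C\lambda\|\varphi\|_4. \tag{5.8}
$$

Let $\Psi(z)=z\log z-z+1$, so that $0\le\Psi(z)\le(z-1)^2$. The operator $\mathcal T$ maps $\operatorname{span}(1,x^+,x^-,W)$ into $\mathcal U$. Hence, modulo $\mathcal U$,

$$
V^\circ\equiv\mathcal T\big[g_0-\lambda^{-1}\Psi(R)+\mu'\Psi(W/\mu')\big].
$$

We have $\|\lambda^{-1}\Psi(R)\|\le\lambda\|d\|_4^2\le C\lambda$. By (5.5), $\|\mu'\Psi(W/\mu')\|\le\|W-\mu'\|_4^2/\mu'\le C\lambda$. Since $\|g_0\|_4\le C$ by A0, (5.8) yields

$$
\operatorname{dist}(V^\circ-\mathcal Eg_0,\ \mathcal U)\le C\lambda. \tag{5.9}
$$

**(iii) Near orthogonality.** Since $\mathcal Ta=1-W$ and $\mathbb Ea>0$, every $X\in\mathcal U$ can be written

$$
X=c_0+c_1W/\mu+\mathcal T\varphi,\qquad\varphi=\varphi^+(x^+-\mathbb Ex^+)+\varphi^-(x^--\mathbb Ex^-),
$$

with real coefficients $c_0,c_1,\varphi^\pm$. Put $[X]=|c_1|+|\varphi^+|+|\varphi^-|$. We prove that, for every square integrable function $\psi$ of $\eta$ orthogonal to $H_0$,

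$$
|\langle X,\mathcal E\psi\rangle|\le C\lambda^2[X]\,\|\psi\|. \tag{5.10}
$$

Work at time $0$. Through (5.1) and (5.2), regard $X$ as a function of the variables $\xi_k=(x_{-k}^+,x_{-k}^-)$, $k\ge1$. Put

$$
Y=1+W/\mu+\mathcal T(1+x),\qquad\text{so that }\mathbb EY\le C .
$$

The functions $h_0$, $h_0X$ and $h_0Y$ are affine in each $\xi_k$, and $h_0$ and $h_0Y$ have nonnegative coefficients. Differentiating a factor $\beta+A_{-k}$ multiplies the term containing it by at most $C\lambda$. Differentiating the factor $y_{-k}$ in $h_0\mathcal Ty$, for $y=x^\pm$, produces $\lambda\beta^{k-1}h_{-k}\le2\lambda h_0$. The quotient rule then shows that every partial derivative of order $\ell\in\{1,2,3\}$ satisfies

$$
|\partial^\ell X|\le C\lambda^\ell[X]\,Y. \tag{5.11}
$$

When $c_1=0$, the term $W/\mu$ may be omitted from $Y$.

Let $I$ be a set of one or two lags. Let $Y^I$ be the value of $Y$ when $\xi_i=0$ for $i\in I$, and put $L=\prod_{i\in I}(1+C\lambda x_{-i})$. As these $\xi_i$ move from $0$ to their actual values, $h_0$ and $h_0Y$ increase by a factor at most $L$. So, all along the way,

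$$
Y^I/L\le Y\le LY^I. \tag{5.12}
$$

Since $Y^I$ is independent of $L$, we get $\mathbb EY^I\le\mathbb EY/\mathbb E(1/L)\le C$.

Fix $k$ and the sign of $\eta_{-k}$. As a function of $y=x_{-k}$, $X$ has the form $(n_0+n_1y)/(1+n_2y)$ with $0\le n_2\le C\lambda$. Thus

$$
|X(y)-X(0)-X'(0)y|=|X'(0)|\frac{n_2y^2}{1+n_2y}\le C\lambda^2[X]\,Y^{\{k\}}y^2 .
$$

The affine part is a combination of $1,x_{-k}^+,x_{-k}^-$ with integrable coefficients independent of $\eta_{-k}$. Its product with $\psi(\eta_{-k})$ has mean zero. Hence $|\mathbb E[X\psi(\eta_{-k})]|\le C\lambda^2[X]\|\psi\|$. Summing with the weights $\lambda\beta^{k-1}$ proves (5.10).

**(iv) Distance to $\mathcal S_\infty$.** We prove that, for small $\lambda$,

$$
\operatorname{dist}(X,\mathcal S_\infty)\ge\lambda[X]/C\qquad\text{for all }X\in\mathcal U. \tag{5.13}
$$

Suppose not. Then there is a sequence of models with $\lambda\to0$, and of elements with $[X]=1$, such that $\operatorname{dist}(X,\mathcal S_\infty)/\lambda\to0$. Along a subsequence, $a^\pm,\varphi^\pm,c_1$ and $\mu$ converge. In limiting expressions we use the same letters for their limits. By (5.5), $\mu=1-\mathbb Ea+O(\lambda)$, so the limit of $\mu$ lies in $[0,1)$.

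For a sign $\sigma$, choose a bounded function $\chi^\sigma(\eta)$ that vanishes unless $\sigma\eta>0$, with $\mathbb E\chi^\sigma=0$ and $\mathbb E[\chi^\sigma x]=1$. Fix two signs $\sigma,\sigma'$. The variables $\chi^\sigma(\eta_{-j})\chi^{\sigma'}(\eta_{-k})$, $1\le j<k$, are mutually orthogonal, have equal norms, and are orthogonal to $\mathcal S_\infty$. By Bessel's inequality,

$$
\sum_{j<k}K_{jk}^2\le C\operatorname{dist}(X,\mathcal S_\infty)^2,\qquad K_{jk}=\mathbb E[X\chi^\sigma(\eta_{-j})\chi^{\sigma'}(\eta_{-k})]. \tag{5.14}
$$

Write $\partial_j=\partial/\partial x_{-j}^\sigma$ and $\partial_k=\partial/\partial x_{-k}^{\sigma'}$. Because the $\chi$'s are centered, $X$ may be replaced in $K_{jk}$ by $\int_0^{x_{-j}}\!\int_0^{x_{-k}}\partial_j\partial_kX$. By (5.11) and (5.12), between $\xi_j=\xi_k=0$ and the actual values, $\partial_j\partial_kX$ varies by at most $C\lambda^3(1+x_{-j})^2(1+x_{-k})^2Y^{\{j,k\}}$. Its value at $\xi_j=\xi_k=0$ is independent of $(\eta_{-j},\eta_{-k})$. Therefore

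$$
K_{jk}=\mathbb E[\partial_j\partial_kX]+O(\lambda^3). \tag{5.15}
$$

Take $j=\lceil u/\lambda\rceil$ and $k=\lceil u'/\lambda\rceil$, with $0<u<u'$ fixed. Put $\pi_i=\prod_{l=1}^i(\beta+A_{-l})/R_{-l}\in(0,1]$. From (5.1),

$$
\partial_kh_{-i}=\frac{\lambda a^{\sigma'}}{\beta+A_{-k}}\,\frac{\pi_k}{\pi_i}\,h_{-i}\quad(i<k),\qquad
\partial_j\partial_kh_{-i}=\frac{\lambda a^\sigma}{\beta+A_{-j}}\,\partial_kh_{-i}\quad(i<j). \tag{5.16}
$$

By (5.5), both $\log R-\lambda(a-\mathbb Ea)$ and $\log\{R/(\beta+A)\}-\lambda\mu$ are $O(\lambda^{3/2})$ in $L^1$. With Kolmogorov's inequality for the sums of $a-\mathbb Ea$, this gives, in probability,

$$
\max_{i\le k}|\log(h_{-i}/h_0)|\to0,\qquad\max_{i\le k}|\log\pi_i+\mu\lambda i|\to0. \tag{5.17}
$$

*The term $\mathcal T\varphi$.* Write $\mathcal T\varphi=N/h_0$, where $N=\lambda\sum_{i\ge1}\beta^{i-1}h_{-i}\varphi_{-i}$. By (5.7), $N/h_0\to0$. Moreover,

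$$
\partial_kN=\lambda\beta^{k-1}\varphi^{\sigma'}h_{-k}+\lambda\sum_{i<k}\beta^{i-1}\varphi_{-i}\,\partial_kh_{-i},
$$

$$
\partial_j\partial_kN=\lambda\beta^{j-1}\varphi^\sigma\partial_kh_{-j}+\lambda\sum_{i<j}\beta^{i-1}\varphi_{-i}\,\partial_j\partial_kh_{-i}.
$$

Divide these by $\lambda h_0$ and $\lambda^2h_0$ respectively. By (5.16) and (5.17), each sum becomes $\lambda\sum_ib_i\varphi_{-i}$, with weights $b_i$ uniformly close in probability to bounded deterministic weights. Since $\lambda\sum_{i<k}|\varphi_{-i}|=O_{\mathbb P}(1)$ and the $\varphi_{-i}$ are centered and iid, both sums tend to zero. So, in probability,

$$
\frac{\partial_kN}{\lambda h_0}\to\varphi^{\sigma'}e^{-u'},\qquad
\frac{\partial_kh_0}{\lambda h_0}\to a^{\sigma'}e^{-\mu u'},\qquad
\frac{\partial_j\partial_kN}{\lambda^2h_0}\to\varphi^\sigma a^{\sigma'}e^{-u-\mu(u'-u)} .
$$

The first two limits have obvious analogues for $\partial_j$. The quotient rule gives

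$$
\lambda^{-2}\partial_j\partial_k\mathcal T\varphi\to\varphi^\sigma a^{\sigma'}e^{-u}(e^{\mu u}-1)e^{-\mu u'}-a^\sigma\varphi^{\sigma'}e^{-\mu u}e^{-u'} .
$$

By (5.11) the left side is bounded in $L^2$, so its expectation has the same limit.

*The term $W/\mu$.* By (5.16),

$$
\lambda^{-2}\,\mathbb E[\partial_j\partial_kW_0/\mu]=\tilde{\mathbb E}\left[\frac{a^\sigma a^{\sigma'}(2\pi_j-1)\pi_k}{(\beta+A_{-j})(\beta+A_{-k})}\right],
$$

where $\tilde{\mathbb P}$ has density $W_0/\mu$. The integrand is bounded.

If the limit of $\mu$ is positive, this density is bounded, and (5.17) and $A_{-j},A_{-k}\to0$ hold in $\tilde{\mathbb P}$-probability. If $\mu\to0$, then $1-\pi_j\le1-\pi_k\le2\lambda\sum_{l\le k}W_{-l}$, and (5.5) gives

$$
\tilde{\mathbb E}(1-\pi_k)\le2\lambda k\,\mathbb EW^2/\mu\le2\lambda k(\mu+C\lambda)\to0 .
$$

Also $\tilde{\mathbb E}A_{-i}\le\mathbb E[Y^{\{i\}}A_{-i}]\le C\lambda$, because $W_0$ decreases in $\xi_i$. In both cases the limit of the expectation is $a^\sigma a^{\sigma'}(2e^{-\mu u}-1)e^{-\mu u'}$.

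Combining the two terms with (5.15), $\lambda^{-2}K_{jk}$ tends to

$$
\mathcal K(u,u')=\Big[c_1a^\sigma(2e^{-\mu u}-1)+\varphi^\sigma e^{-u}(e^{\mu u}-1)\Big]a^{\sigma'}e^{-\mu u'}-a^\sigma\varphi^{\sigma'}e^{-\mu u}e^{-u'} .
$$

Choose $\sigma$ with $a^\sigma>0$. If some $\varphi^{\sigma'}\ne0$, choose this $\sigma'$. The term in $e^{-u'}$ cannot cancel the term in $e^{-\mu u'}$, since $\mu<1$. Otherwise $|c_1|=1$, and we take $\sigma'=\sigma$. In both cases $\mathcal K$ is continuous and not identically zero. Fatou's lemma gives

$$
\liminf\lambda^{-2}\sum_{j<k}K_{jk}^2\ge\iint_{0<u<u'}\mathcal K^2>0 .
$$

With (5.14), this contradicts the choice of the sequence and proves (5.13).

**(v) Conclusion.** Let $\mathcal M=\mathcal U+\mathcal S_\infty$. Let $g_1$ be the residual of $g_0$ on $\operatorname{span}(s_\perp)$, so $g_1=g_0$ if $\delta=2$. Then $g_1$ is orthogonal to $H_0$ and to $s$, and $\|g_0-g_1\|=\rho\|g_0\|$.

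We have $\mathcal Eg_1\perp\mathcal S_\infty$. For $X\in\mathcal U$ and $S\in\mathcal S_\infty$, (5.10) and (5.13) give

$$
|\langle X+S,\mathcal Eg_1\rangle|\le C\lambda^2[X]\le C\lambda\|X+S\| .
$$

Hence $\|P_{\mathcal M}\mathcal Eg_1\|\le C\lambda$. The same argument with $S=0$ gives $\|P_{\mathcal U}\mathcal Eg_0\|\le C\lambda$. By (5.9), it follows that $\|Z^\circ-\mathcal Eg_0\|\le C\lambda$.

The function $g_0-g_1$ is a bounded multiple of $s-P_{H_0}s$. Now $\mathcal Es\in\mathcal S_\infty$, and $\mathcal EP_{H_0}s$ is within $C\lambda$ of $\mathcal U$ by (5.8). Therefore

$$
\|P_{\mathcal M}Z^\circ-\mathcal E(g_0-g_1)\|\le C\lambda .
$$

For centered $\psi$ we have $\|\mathcal E\psi\|^2=\lambda\|\psi\|^2/(1+\beta)$. Also $\|g_0\|\ge1/C$, since $x^+\log x$ and $x^-\log x$ are linearly independent modulo $H_0$. Thus

$$
\sqrt{e_\infty}=\|P_{\mathcal M}Z^\circ\|/\|Z^\circ\|=\rho+O(\sqrt\lambda).
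$$

It remains to study $\rho$. Since $f$ is even, $s_\perp$ is the residual of $\eta^2=x^{2/\delta}$ on $\operatorname{span}(1,x)$. Apply Lemma 5.2 to $x\log x$ and $\pm x^{2/\delta}$. For $\delta\ne2$ this shows that

$$
\langle g_0,s\rangle=\langle g_0,s_\perp\rangle=\tfrac12(a^++a^-)\langle x\log x,s_\perp\rangle\quad\text{has the strict sign of }2-\delta. \tag{5.18}
$$

If $\alpha^+=\alpha^-$, then $g_0$ is proportional to the residual of $x\log x$ on $\operatorname{span}(1,x)$. As $\delta\to2$, both $(\eta^2-x)/(2-\delta)$ and $\frac12x\log x$ tend in $L^2$ to $\eta^2\log|\eta|$, which is not in $\operatorname{span}(1,\eta^2)$. Hence $\rho\to1$. $\square$

### 5.4. Proof of Theorem 3.3

All limits are taken along a sequence of stationary parameters tending to the frontier point, with the same innovations.

**(i) Limits of the scores.** On the frontier, the random walk $\sum_{j\le k}\log(\beta+A_{t-j})$ is centered and nondegenerate. The series (5.1) therefore diverges almost surely. By Fatou's lemma, $W\to0$ almost surely, and so $\mu\to0$.

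With $B=1-p$ evaluated at the frontier point, define

$$
\mathcal L\varphi=\sum_{k\ge1}\varphi(\eta_{t-k})\prod_{j=1}^{k-1}B_{t-j}.
$$

The termwise bound following (5.2) shows that $\lambda^{-1}\mathcal Ty\to\mathcal L\varphi$ in $L^2$ whenever $y/R\to\varphi(\eta)$ in $L^2$. For $y=1$ and $y=x^\pm$, the limits $\varphi$ are $(1-p)/\beta$ and $p^\pm/\alpha^\pm$. They form a basis of $H$. For the sequence $y$ defining $V^\circ$, the ratio $y/R$ is dominated by a multiple of $1+\log^+x$ and tends to

$$
p\log x-\log(\beta+A)=v(p)-(1-p)\log\beta-p^+\log\alpha^+-p^-\log\alpha^- .
$$

This limit equals $g$ modulo $H$, and $g\neq0$ by strict convexity of $v$.

Let $\varphi_1,\varphi_2$ be a basis of the space $H_c$ of centered elements of $H$. Then $(p,\varphi_1,\varphi_2)$ is a basis of $H$, and $p$ is the limit associated with $\lambda^{-1}\mathcal TA=1-W$. Taking fixed linear combinations, we find $X_1,X_2\in\mathcal U$ and $X_3\in V^\circ+\mathcal U$ such that

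$$
X_1\to\mathcal L\varphi_1,\qquad X_2\to\mathcal L\varphi_2,\qquad X_3\to\mathcal Lg\qquad\text{in }L^2 .
$$

Eventually $\mathcal U=\operatorname{span}(1,\hat W,X_1,X_2)$, where $\hat W=W/\|W\|$.

**(ii) The direction of the intercept.** Although $W\to0$, its direction stays in $\mathcal U$ and must be controlled. From $\mathbb E[W/R]=\mu$ and $1/R\ge1/(\beta+A)-\lambda W/\beta^2$, we get

$$
\|W\|^2\ge\frac{\beta^2}\lambda\Big(\mathbb E\frac1{\beta+A}-1\Big)\mu .
$$

By Jensen's inequality, the coefficient of $\mu$ has a positive limit. Let $r'\in(1,2)$ be the exponent conjugate to $r/2$. Since $W\le1$,

$$
\|\hat W\|_{r'}=O(\mu^{1/r'-1/2})\to0 .
$$

In particular $\hat W\to0$ weakly in $L^2$. By the Marcinkiewicz–Zygmund inequality, the $L^{r/2}$ and $L^2$ norms are equivalent on $\mathcal S_\infty$. Hölder's inequality then gives $\|P_{\mathcal S_\infty}\hat W\|\to0$.

**(iii) Computation of the projection.** Let $\langle X,X'\rangle_m$ be the inner product of the residuals of $X$ and $X'$ on $\mathcal S_m$. For centered $\varphi$ and $\psi$, independence gives

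$$
\mathbb E\mathcal L\varphi=0,\qquad\langle\mathcal L\varphi,\mathcal L\psi\rangle=\frac{\langle\varphi,\psi\rangle}{1-\nu_2},\qquad\langle\mathcal L\varphi,s_{t-k}\rangle=\nu_1^{k-1}\langle\varphi,s\rangle .
$$

With $\hat s=s/\|s\|$, it follows that

$$
(1-\nu_2)\langle\mathcal L\varphi,\mathcal L\psi\rangle_m=\langle\varphi,\psi\rangle-k_m\langle\varphi,\hat s\rangle\langle\psi,\hat s\rangle .
$$

By steps (i) and (ii), the Gram matrix of $(\hat W,X_1,X_2,X_3)$ for $\langle\cdot,\cdot\rangle_m$ converges uniformly in $0\le m\le\infty$. In the limit, $\hat W$ has norm one and is orthogonal to the other three variables. The limit matrices are uniformly positive definite, because $k_\infty<1$.

The quantity $\Delta_m=\operatorname{dist}(V^\circ,\mathcal U+\mathcal S_m)^2$ is a Schur complement of this matrix. So, uniformly in $m$,

$$
(1-\nu_2)\Delta_m\to\min_{\varphi\in H_c}\big\{\|g\|^2+\|\varphi\|^2-k_m\langle g+\varphi,\hat s\rangle^2\big\}=\|g\|^2\Big(1-\frac{k_m\Gamma^2}{1-k_mq}\Big).
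$$

The minimum is attained at $\varphi=k_m\langle g,\hat s\rangle P_H\hat s/(1-k_mq)$. Since $e_m=1-\Delta_m/\Delta_0$ and $k_0=0$, the theorem follows. $\square$

The same argument gives $P_{\mathcal U}X_3\to0$. Hence $Z^\circ\to\mathcal Lg$ in $L^2$, and

$$
\langle Z_t^\circ,s_{t-1}\rangle\to\langle g,s\rangle. \tag{5.19}
$$

### 5.5. Proof of Theorem 3.4

**(a)** If $\alpha^+=\alpha^-$, then $p$ is even in $\eta$ and $p^+-p^-$ is odd. So $g$ is the residual of $v(p)$ on $\operatorname{span}(1,p)$. The function $v$ is strictly convex. Moreover, $\eta^2$ is a positive multiple of $\{p/(1-p)\}^{2/\delta}$, which is strictly convex in $p$ when $\delta\le2$. Lemma 5.2 gives $\Gamma>0$.

**(b)** Fix $a^\pm>0$ with the required ratio, and now put $a=a^+x^++a^-x^-$. The corresponding frontier points are

$$
\beta=\exp\{-\mathbb E\log(1+ca)\},\qquad\alpha^\pm=c\beta a^\pm,\qquad c>0 .
$$

At these points $p=ca/(1+ca)$, and $\langle g,s\rangle$ is continuous in $c$. We show that it changes sign.

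*Small $c$.* We have $p^\pm/c\to a^\pm x^\pm$ in $L^2$. Also, in $L^2$,

$$
\frac{v(p)-p\log c+p}c=\frac pc\log\frac pc+\frac{(1-p)\log(1-p)+p}c\to a\log a .
$$

Indeed, $0\le p/c\le a$, and the last fraction lies in $[0,ap]$. Since $a\log a-a\log x\in H_0$,

$$
g/c\ \to\ \text{the residual of }a\log x\text{ on }H_0\qquad(c\to0). \tag{5.20}
$$

This holds for every $\delta$. For $\delta>2$, the computation (5.18) shows that $\langle g,s\rangle<0$ for small $c$.

*Large $c$.* Put $z=c^{-1/\delta}$, and $B_*(u)=1/(1+a^\pm|u|^\delta)$ for $\pm u>0$. Then $B=B_*(\eta/z)$ and $v(p)=v(B)$. Let $F$ be one of $B_*$, $B_*^2$, $v(B_*)$ and $B_*v(B_*)$. Since $\delta>2$, the function $(1+u^2)F(u)$ is bounded. Hence

$$
\mathbb EF(\eta/z)=zf(0)\int F+o(z),\qquad\mathbb E[\eta^2F(\eta/z)]=O(z^2).
$$

We have $H=\operatorname{span}(1,p^+-p^-,B)$. Let $\Pi$ be the projection on the first two of these functions. They tend in $L^2$ to the orthonormal pair $(1,\operatorname{sign}\eta)$, which is orthogonal to $s$. So $\|\Pi s\|\to0$, while $\|\Pi B\|$ and $\|\Pi v(B)\|$ are $O(z)$. Partitioned regression gives

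$$
g=(I-\Pi)\{v(B)-\ell_cB\},\qquad\ell_c\to\ell=\frac{\int B_*v(B_*)}{\int B_*^2}.
$$

Consequently,

$$
\langle g,s\rangle=zf(0)\Big\{\ell\int B_*-\int v(B_*)\Big\}+o(z).
$$

The function $v(y)/y$ is strictly increasing, because $v$ is strictly convex and $v(0)=0$. So $v(B_*)/B_*$ and $B_*$ have positive covariance under the probability density proportional to $B_*$. This says exactly that the expression in braces is positive. Thus $\langle g,s\rangle>0$ for large $c$, and it vanishes at some $c\in(0,\infty)$. Theorem 3.3 gives the rest of (b).

**(c)** By (5.19) and the two signs just found, $\langle Z_t^\circ,s_{t-1}\rangle$ takes both signs in the stationarity region. This region is path connected, since it is stable under decreasing $\alpha^\pm$ and $\beta$.

Near a stationary parameter, the series (5.1) is dominated by that of a slightly larger stationary parameter. So $W$ is almost surely continuous in $\theta$. As in step (i) of Section 5.4, $V^\circ$ and the generators of $\mathcal U$ are then continuous in $L^2$. The generators are linearly independent, so $Z^\circ$ is continuous too. Hence $\langle Z_t^\circ,s_{t-1}\rangle=0$ at some stationary parameter, and there $e_1=0$. $\square$

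### 5.6. Proof of Corollary 3.5

Use the parametrization of Section 5.5 with $a=x$. Then $\beta\to1$ means $c\to0$, and $\lambda\sim c$. We have $1-\nu_1=\mathbb Ep\sim c$ and $\operatorname{Var}p\sim c^2\operatorname{Var}x$. Therefore

$$
1-k_\infty=\frac{\operatorname{Var}p}{1-\nu_1^2}\sim\frac c2\operatorname{Var}x,\qquad k_m\sim2mc\quad\text{for fixed }m .
$$

By (5.20), $g/c\to\bar g$. For $\delta\ne2$ this gives $\Gamma\to\operatorname{Corr}(\bar g,s)$, which is nonzero by (5.18). The first claim follows.

For $\delta=2$, the identity $x=p/c+xp$ shows that $s\equiv xp$ modulo $H$. Moreover, $xp/c\to x^2$ in $L^2$. Hence $1-q=O(c^2)$ and $\langle g,s\rangle\sim c^2\langle\bar g,x^2\rangle$. The last inner product is positive by Lemma 5.2, so $\Gamma^2\sim Kc^2$ with $K>0$. Finally, uniformly in $m$,

$$
1-k_mq=(1-k_\infty q)+k_\infty q\,\nu_1^{2m}\sim(\kappa-1)\lambda/2+\nu_1^{2m}.
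$$

Substituting in the formula for $e_m^*$ completes the proof. $\square$

## References

Andreou, E. and Werker, B. J. M. (2015). Residual-based rank specification tests for AR–GARCH type models. *J. Econometrics* 185, 305–331.

Berkes, I., Horváth, L. and Kokoszka, P. (2003). Asymptotics for GARCH squared residual correlations. *Econometric Theory* 19, 515–540.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31, 307–327.

Boubacar Maïnassara, Y., Kadmiri, O. and Saussereau, B. (2022). Portmanteau test for the asymmetric power GARCH model when the power is unknown. *Statist. Papers* 63, 755–793. arXiv:1811.08769.

Carbon, M. and Francq, C. (2011). Portmanteau goodness-of-fit test for asymmetric power GARCH models. *Austrian J. Statist.* 40, 55–64.

Ding, Z., Granger, C. W. J. and Engle, R. F. (1993). A long memory property of stock market returns and a new model. *J. Empirical Finance* 1, 83–106.

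Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Ann. Statist.* 25, 786–817.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50, 987–1007.

Francq, C. and Zakoïan, J.-M. (2013). Inference in nonstationary asymmetric GARCH models. *Ann. Statist.* 41, 1970–1998.

Halunga, A. G. and Orme, C. D. (2009). First-order asymptotic theory for parametric misspecification tests of GARCH models. *Econometric Theory* 25, 364–410.

Hamadeh, T. and Zakoïan, J.-M. (2011). Asymptotic properties of LS and QML estimators for a class of nonlinear GARCH processes. *J. Statist. Plann. Inference* 141, 488–507.

Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. *Econometric Theory* 20, 1203–1226.

Li, D., Zhang, X., Zhu, K. and Ling, S. (2018). The ZD-GARCH model: a new way to study heteroscedasticity. *J. Econometrics* 202, 1–17.

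Li, W. K. and Mak, T. K. (1994). On the squared residual autocorrelations in non-linear time series with conditional heteroskedasticity. *J. Time Series Anal.* 15, 627–636.

Lundbergh, S. and Teräsvirta, T. (2002). Evaluating GARCH models. *J. Econometrics* 110, 417–435.

Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica* 62, 1–41.

Royer, J. (2023). Conditional asymmetry in power ARCH($\infty$) models. *J. Econometrics* 234, 178–204.
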